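# Nonparametric covariate-adjusted response-adaptive designs under adaptive recruitment: the smoothness threshold $d/\sqrt8$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covariate-adjusted response-adaptive (CARA) trials in which recruitment reacts to earlier data through a rule that is only approximately known. Responses are bounded and have $s$-Hölder conditional means on $[0,1]^d$. The recruitment densities lie within a fixed factor, larger than one, of known protocol densities that are bounded above and below. For a non-affine $C^3$ target allocation bounded away from zero, we prove that the minimax distance between the allocation proportions and the average target of the enrolled patients is
$$n^{-1/2}+n^{-\frac{2s(2s+d)}{d(4s+d)}},$$
up to logarithmic factors. The same rate governs the estimation of non-affine $C^3$ features of the conditional means. The root-$n$ threshold is therefore $s=d/\sqrt8$, however close to one the factor is, whereas it is $d/4$ when the protocol is followed exactly. Above the threshold we construct a fully randomized design that, when the average recruitment law converges, satisfies a joint central limit theorem for allocations and estimators. We also find the thresholds when the departure from the protocol vanishes polynomially, and the minimax exponent for testing the equality of two treatments.

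**MSC subject classifications.** Primary 62L05, 62G20; secondary 62C20, 62G10, 62P10.

**Keywords.** Adaptive recruitment, clinical trials, minimax rate, nonlinear functional, selection bias.

## 1. Introduction

### 1.1. CARA designs

A CARA design randomizes each patient with probabilities that depend on the patient's covariates and on the history of the trial. It aims at a target allocation $\rho(\theta(t))$, where $\theta(t)$ describes the responses at covariate profile $t$. A second-order theory should say how closely the realized allocation follows the target, and what inference is possible afterwards.

For parametric response models, such a theory was given by Zhang, Hu, Cheung and Chan [24], and designs with smaller variability were proposed in [23]. The benchmark for variability without covariates is the bound of [12], which is attained in [13]. Recent work combines CARA allocation with covariate balancing [9, 22] and treats nonparametric targets in response-adaptive randomization [4].

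### 1.2. Adaptive recruitment

The functional urn model of Aletti, Ghiglietti and Rosenberger [1] enlarged the CARA framework in two directions. The function $\theta$ may be nonparametric, and the covariate distribution of the next patient may depend on the accrued data. Their consistency theorem covers both features. Their central limit theorems require finitely many strata, known response distributions, and recruitment given by a smooth function of current estimates. Power is left as an open question.

Recruitment may adapt by design, as in an enrichment trial. It may also adapt informally, when investigators who have seen earlier outcomes become more willing to enroll some patients than others. This is related to the selection bias of Blackwell and Hodges [6]. Here, however, selection acts only on recorded covariates and precedes randomization, so it cancels from likelihood ratios for $\theta$. One might therefore expect mild selection of this kind to be harmless.

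### 1.3. Nonlinear functionals and adaptive data

Common targets are nonlinear in $\theta$, so the allocation proportion is in effect an estimator of a nonlinear functional of a regression function. Suppose that $\theta$ is $s$-Hölder in dimension $d$. A first-order bias correction leaves a remainder of order $n^{-2s/(2s+d)}$, which is negligible for $s>d/2$. For independent data, second-order corrections lower the threshold for quadratic functionals to $d/4$ [5, 18, 20], even without smoothness of the covariate density [17]. For variance estimation below this threshold, the rate on a fixed grid is $n^{-2s/d}$ [7], and the exponent under a rough i.i.d. design with constant variance was recently found in [2]. In none of these models do covariates react to responses.

For adaptively collected data in linear models, Deshpande, Mackey, Syrgkanis and Taddy [8] remove bias with predictable weights. Unrestricted adaptivity is known to inflate the error for a single coefficient by a factor that grows with the dimension [16]. That knowledge of a design mechanism can matter in large models goes back to Robins and Ritov [19]. We know of no earlier determination of minimax exponents for nonlinear functionals when the feedback is unknown but bounded.

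### 1.4. Aim and organization of the paper

We determine when a root-$n$ theory exists with both features of [1] present. We assume bounded responses with Hölder means, a protocol with densities bounded above and below, and actual recruitment within a factor $\exp(\lambda n^{-a})$ of the protocol. Write $\beta=s/d$ and
$$\kappa=\frac{1+2\beta+2a}{1+4\beta},\qquad \alpha=2\beta\kappa. \tag{1.1}$$
For $C^3$ targets bounded away from zero and $0\le a<\beta$, we establish:

- (i) the minimax rate $n^{-1/2}+n^{-\alpha}$, up to logarithms, for attaining a non-affine target and for estimating a non-affine $C^3$ feature;
- (ii) a joint linear expansion when $8\beta(\beta+a)>1$, and a central limit theorem if the average recruitment law also converges;
- (iii) the minimax exponent for detecting a difference between two treatments.

The main case is $a=0$. Its threshold $d/\sqrt8$ is the geometric mean of $d/4$ and $d/2$. Thus bounded selection removes part, but not all, of the gain from second-order correction.

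The exponent comes from a balance of two errors. An estimator built on $k$ cells leaves a squared approximation error $k^{-2\beta}$. A recruiter who exploits the variation of $\theta$ between neighbouring patients can shift the mean responses by about $n^{-\beta-a}$. If this shift is aligned with the noise observed so far, it produces a bias $n^{-\beta-a}\sqrt{k/n}$. The two errors are equal at $k=n^\kappa$. We prove that this balance is attainable, and that no design or estimator improves on its exponent.

Section 2 describes the design and Section 3 states the results. Section 4 treats binary responses, and Section 5 concludes. The proofs are in the appendices.

## 2. The model and the design

### 2.1. Notation

A trial compares $K\ge2$ treatments on $n$ patients, with $n$ known and large. Patient $i$ has covariate $T_i\in\tau=[0,1]^d$, receives treatment $A_i$ and gives a response $\xi_i\in[0,1]$. Let $X_i\in\{0,1\}^K$ be the indicator vector of $A_i$, and let $N_n=\sum_{i\le n}X_i$. Denote by $\mathcal F_i$ the $\sigma$-field generated by the first $i$ patients, and put $\mathcal G_i=\mathcal F_{i-1}\vee\sigma(T_i)$.

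The data are generated as follows.

- Given $\mathcal F_{i-1}$, the covariate $T_i$ has density $\mu_{i-1}$. The *recruitment rule* $(\mu_i)$ is unknown. The *protocol* $(q_i)$ is a known sequence of densities, with $q_i$ determined by $\mathcal F_i$.
- Given $\mathcal G_i$, treatment $j$ is assigned with probability $p_i^j$. A *design* is a specification of these probabilities as functions of the observed data.
- Given $\mathcal G_i$ and $A_i=j$, the response has an unknown law $\pi^j_{T_i}$, with mean $\theta^j(T_i)$ and variance $V^j(T_i)$.

For a function $f$ on $[0,1]^K$, set
$$\bar f_n=\frac1n\sum_{i=1}^n f(\theta(T_i)).$$
Given a target $\rho$ with values in the simplex, we want $N_n/n$ to be close to $\bar\rho_n$. We also want to estimate $\bar\psi_n$ for a real feature $\psi$, such as the squared treatment effect $(\theta^1-\theta^2)^2$.

The construction below uses the constants $s,a,\Gamma,p_0$ of Section 3.1. For $y\ge1$, let $\langle y\rangle$ be the largest power of $2^d$ not exceeding $y$.

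### 2.2. Estimation with predictable weights

Fix an orthonormal basis of the polynomials of degree less than $s$ on $\tau$. Rescaling it to a dyadic cube $Q$ gives a vector $\phi_Q$ with
$$|Q|^{-1}\int_Q\phi_Q\phi_Q^\top=I,\qquad \sup_Q|\phi_Q|^2\le\Lambda=\Lambda(s,d).$$
Let $P_k$ be the $L^2(\tau)$ projection onto the piecewise polynomials of degree less than $s$ on the dyadic partition with $k$ cubes.

Consider a block $B$ of $\ell$ consecutive patients. Its *fine cubes* are those of the finest dyadic partition with $\ell|Q|\ge(\log n)^2$. Each fine cube carries a matrix $R_Q$, equal to $I$ at the start of the block. When patient $i\in B$ has $T_i\in Q$, set
$$w_i=\frac{R_Q\,\phi_Q(T_i)}{\Gamma\Lambda\,q_{i-1}(T_i)},\qquad\text{and then}\qquad R_Q\leftarrow R_Q-w_i\phi_Q(T_i)^\top. \tag{2.1}$$
Let $Y_i^j=X_i^j\xi_i/p_i^j$. We define $\hat\theta^j[B,k]$ by applying $P_k$ to the function that equals
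$$\phi_Q(t)^\top\sum_{i\in B:\,T_i\in Q}w_iY_i^j$$
on each fine cube $Q$.

The recursion (2.1) is a local, importance-weighted form of the decorrelation method of [8]. Each weight is fixed before the corresponding response is seen, and later recruitment cannot change it.

### 2.3. The design

Let $\ell_1=\lceil n^{1/4}\rceil$, and let $m$ be the largest integer with $3\cdot2^m\ell_1\le n$. Divide the trial into consecutive blocks $B_1,\dots,B_J$ of sizes
$$\ell_1,\ 2\ell_1,\ \dots,\ 2^{m-1}\ell_1,\ \ell_*,\ 2^{m-1}\ell_1,\ \dots,\ 2\ell_1,\ \ell_1,$$
where $\ell_*$ makes the total equal to $n$. Write $\ell_r=|B_r|$. Then $J=O(\log n)$, and adjacent sizes differ by a factor of at most 10.

The *pilot* for block $r\ge2$ is $\hat\theta_r=\hat\theta[B_{r-1},\langle\ell_r^{1/(1+2\beta)}\rangle]$, with each coordinate truncated to $[0,1]$. We set $\hat\theta_1^j\equiv1/2$. For $i\in B_r$, define the residual vector $e_i$ by
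$$e_i^j=X_i^j\{\xi_i-\hat\theta_r^j(T_i)\}/p_i^j .$$

For $2\le r\le J-3$, we correct the bias in block $r$ using the two *following* blocks, whose responses were unavailable when block $r$ was recruited. With $k_r=\langle\ell_r^\kappa\rangle$, put
$$e_i'=(\hat\theta[B_{r+1},k_r]-\hat\theta_r)(T_i),\qquad e_i''=(\hat\theta[B_{r+2},k_r]-\hat\theta_r)(T_i).$$
For a real function $f\in C^3$, let $H_i=\frac12\nabla^2f(\hat\theta_r(T_i))$, viewed as a bilinear form, and set
$$S_r(f)=\sum_{i\in B_r}\Big\{f(\hat\theta_r(T_i))+\nabla f(\hat\theta_r(T_i))^\top e_i+H_i[e_i,e_i'+e_i'']-H_i[e_i',e_i'']\Big\}. \tag{2.2}$$
Vector functions are treated coordinatewise. The use of two auxiliary samples follows the double cross-fitting of [17]. Our estimator is
$$\hat\psi_n=\frac1n\sum_{r=2}^{J-3}S_r(\psi).$$

Finally, define allocation deficits by $D_r=0$ for $r\le1$ and
$$D_r=D_{r-3}+S_r(\rho)-\sum_{i\in B_r}X_i,\qquad 2\le r\le J-3. \tag{2.3}$$
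Patient $i\in B_r$ is randomized with
$$p_i=\rho(\hat\theta_r(T_i))+\frac{D_{r-3}}{\ell_r}\,\mathbf 1\{|D_{r-3}|\le p_0\ell_r\}. \tag{2.4}$$
The vector $D_{r-3}$ is known when block $r$ starts. Its coordinates sum to zero, because $S_r$ is linear and $S_r(1)=\ell_r$. Under (A3) below, $p_i$ is therefore a probability vector with entries at least $p_0$.

## 3. Assumptions and main results

### 3.1. Assumptions

Let $\|g\|_{C^s}$ be the maximum of the sup norms of the derivatives of $g$ of order at most $\lceil s\rceil-1$, and of the $(s-\lceil s\rceil+1)$-Hölder constants of those of the highest order.

**(A1) Smoothness.** For fixed $s>0$ and $L\ge1$, we have $\|\theta^j\|_{C^s}\le L$ for every $j$.

**(A2) Recruitment.** For fixed $\Gamma\ge1$, $\lambda>0$ and $a\ge0$, and for all $i$, $t$ and histories,
$$\Gamma^{-1}\le q_i(t)\le\Gamma,\qquad \Big|\log\frac{\mu_i(t)}{q_i(t)}\Big|\le\lambda n^{-a}.$$

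**(A3) Target and feature.** The functions $\rho$ and $\psi$ are $C^3$ on $[0,1]^K$, and $\rho^j\ge2p_0>0$ for every $j$.

For a given protocol, let $\mathcal P_n$ be the class of response laws and recruitment rules satisfying (A1) and (A2). The positive constants $c,C$ depend only on $d$, $K$ and the fixed quantities in (A1)–(A3). All results hold for every protocol satisfying (A2).

### 3.2. First-order asymptotic results

**Theorem 3.1.** *Assume (A1)–(A3) and $0\le a<\beta$. For all sufficiently large $n$, the following hold.*

*(a) Under the design (2.4),*
$$\sup_{\mathcal P_n}\mathbb E\big[\,|N_n/n-\bar\rho_n|+|\hat\psi_n-\bar\psi_n|\,\big]\le C\{n^{-1/2}+n^{-\alpha}(\log n)^C\},$$
*and $\sup_{\mathcal P_n}\mathbb E\max_{i\notin B_1}|p_i-\rho(\theta(T_i))|\le Cn^{-c}$. The bound for $\hat\psi_n$ also holds under any other design with all $p_i^j\ge p_0$.*

*(b) If $\psi$ is not affine, then for every design and every estimator $\tilde\psi_n$,*
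$$\sup_{\mathcal P_n}\mathbb P\Big(|\tilde\psi_n-\bar\psi_n|\ge c\max\{n^{-1/2},\,n^{-\alpha}(\log n)^{-1/2}\}\Big)\ge\frac14 .$$
*If $\rho$ is not affine, the same bound holds for $|N_n/n-\bar\rho_n|$. Both bounds remain true when the responses are restricted to be Bernoulli.*

**Corollary 3.1.** *Assume (A1)–(A3), with any $a\ge0$, and suppose that $\rho$ is not affine. Put*
$$\beta^*(a)=\max\Big\{\frac14,\ \frac{\sqrt{a^2+1/2}-a}{2}\Big\}.$$
*If $s/d>\beta^*(a)$, some design has $\sup_{\mathcal P_n}\mathbb E|N_n/n-\bar\rho_n|=O(n^{-1/2})$. If $s/d<\beta^*(a)$, this risk is at least $cn^{-1/2+c}$ for every design and all large $n$. The same dichotomy holds for estimating $\bar\psi_n$ when $\psi$ is not affine. In the submodel $\mu_i=q_i$, it holds with threshold $1/4$.*

The threshold decreases continuously from $\beta^*(0)=1/\sqrt8$ to $\beta^*(1/4)=1/4$. Thus knowing the recruitment rule to relative accuracy $n^{-1/4}$ restores the threshold for independent data, and no accuracy $n^{-a}$ with $a<1/4$ does.

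**Remark 3.1.** The supremum in (b) is over pairs of a response law and a recruitment rule. In the least favourable pairs, the recruiter's preferences are aligned with the fine-scale variation of $\theta$, as those of a well-informed clinician might be. The recruiter has no information on a patient's response beyond what is contained in $\theta(T_i)$.

### 3.3. Second-order asymptotic results

Let $f=(\rho^\top,\psi)^\top$ and $W_n=(N_n^\top/n,\hat\psi_n)^\top$.

**Theorem 3.2.** *Assume (A1)–(A3), $0\le a<\beta$ and $8\beta(\beta+a)>1$. Under the design (2.4), uniformly over $\mathcal P_n$,*
$$\sqrt n\,(W_n-\bar f_n)=\frac1{\sqrt n}\sum_{i=1}^n\sum_{j=1}^K\partial_jf(\theta(T_i))\,\frac{X_i^j\{\xi_i-\theta^j(T_i)\}}{\rho^j(\theta(T_i))}+o_P(1). \tag{3.1}$$
*Suppose further that the response laws do not depend on $n$, and that there is a nonrandom density $\mu$ such that $n^{-1}\sum_i\int h\mu_{i-1}\to\int h\mu$ in probability for every bounded measurable $h$. Then*
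$$\sqrt n\,(W_n-\bar f_n)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\Sigma),\qquad 
\Sigma=\int_\tau\sum_{j=1}^K\frac{V^j(t)}{\rho^j(\theta(t))}\,\partial_jf(\theta(t))\,\partial_jf(\theta(t))^\top\mu(t)\,dt .$$
*Moreover, $\Sigma$ is consistently estimated by $n^{-1}\sum_i\hat\iota_i\hat\iota_i^\top$, where $\hat\iota_i=\sum_j\partial_jf(\hat\theta_r(T_i))e_i^j$ for $i\in B_r$.*

### 3.4. Power

Consider testing $H_0:\theta^1\equiv\theta^2$ against $H_1(R):\int_\tau(\theta^1-\theta^2)^2\ge R$. The *risk* of a test is the sum of its largest type I and type II error probabilities over $\mathcal P_n$.

**Theorem 3.3.** *Assume (A1), (A2) and $0\le a<\beta$, and let*
$$\alpha_0=\min\Big\{\alpha,\ \frac{4\beta}{1+4\beta}\Big\}.$$

*(a) Under any design with all $p_i^j\ge p_0>0$, there is a test whose risk tends to zero for $R=n^{-\alpha_0}(\log n)^C$.*

*(b) For $R=cn^{-\alpha_0}(\log n)^{-1/2}$, every design and test have risk at least $1-o(1)$.*

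The exponent $4\beta/(1+4\beta)$ is the classical one of Ingster [14]. For $a=0$, it survives exactly when $s\ge d/2$.

## 4. Application to responses with Bernoulli conditional distribution

### 4.1. Convergence to the target

Take $K=2$, and suppose that the success probabilities lie in a known compact subinterval of $(0,1)$. The play-the-winner target considered in [1] is
$$\rho^1(\theta)=\frac{1-\theta^2}{2-\theta^1-\theta^2}.$$
It can be modified outside that range to satisfy (A3). Theorem 3.2 gives $N_n^1/n$ the asymptotic variance
$$\int_\tau\frac{(1-\theta^1)(1-\theta^2)(\theta^1+\theta^2)}{(2-\theta^1-\theta^2)^3}\,\mu(t)\,dt .$$
The integrand is the variance of the drop-the-loser rule [15], which equals the lower bound of [12] for a single stratum.

The proof of Theorem 3.1(b) uses only small perturbations of constant success probabilities, so it applies within this range. For example, take three covariates and Lipschitz success probabilities, so that $\beta=1/3$. If the protocol is followed, the target can be attained at rate $n^{-1/2}$. If recruitment may depart from it by one percent, the best rate is $n^{-10/21}$, up to logarithms.

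With five covariates and $s=2$, we have $\beta=2/5>1/\sqrt8$. Theorem 3.2 then applies under any bounded departure, although $s<d/2$.

### 4.2. Inference on the conditional response distribution

Taking $\psi(\theta)=\operatorname{logit}\theta^1-\operatorname{logit}\theta^2$ on the same range, Theorem 3.2 gives Wald intervals for the average conditional log odds ratio of the enrolled patients.

For testing $\theta^1\equiv\theta^2$ with $\beta=1/3$, the smallest detectable squared distance is $n^{-4/7}$ when the protocol is followed. Under bounded departures it is $n^{-10/21}$. Both statements hold up to logarithms.

## 5. Conclusions

Under (A1)–(A3), nonparametric targets and adaptive recruitment are compatible with a root-$n$ theory. The smoothness required depends on how accurately the recruitment rule is known. This gives a statistical reason to record enrollment probabilities, in the way that randomization probabilities are recorded.

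We have not determined the logarithmic factors or the behaviour at $s/d=\beta^*(a)$. The design uses given values of $s$ and $a$, and it assumes that responses are observed without delay. It was constructed to attain the optimal exponent, and its performance in small trials remains to be studied.

## Appendix A. Analytic expressions

**The regression estimator.** Fix a block $B$, a resolution $k$ coarser than its fine partition, and a treatment, whose index we suppress. On a fine cube $Q$, write $\theta=\phi_Q^\top\vartheta_Q+g_Q$ with $\int_Q\phi_Qg_Q=0$. The projections have sup-norm operator norm at most $\Lambda$. Hence Taylor's formula gives
$$\sup_Q|g_Q|\le C|Q|^\beta,\qquad\|\theta-P_k\theta\|_\infty\le Ck^{-\beta}. \tag{A.1}$$

Let $R_{Q,i}$ be the matrix after patient $i$, let $R_Q^{\rm end}$ be its final value, and put
$$z_{Q,i}=\mathbf 1\{T_i\in Q\}\,w_i\{Y_i-\phi_Q(T_i)^\top\vartheta_Q\}.$$
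By (2.1), $\sum_{i\in B:T_i\in Q}w_i\phi_Q(T_i)^\top=I-R_Q^{\rm end}$. Therefore
$$\sum_{i\in B:\,T_i\in Q}w_iY_i-\vartheta_Q=\sum_{i\in B}z_{Q,i}-R_Q^{\rm end}\vartheta_Q .$$
Since $\mathbb E[Y_i\mid\mathcal G_i]=\theta(T_i)$ and $g_Q$ is orthogonal to $\phi_Q$,
$$\mathbb E[z_{Q,i}\mid\mathcal F_{i-1}]=\frac{R_{Q,i-1}}{\Gamma\Lambda}\int_Q\phi_Q\,g_Q\Big(\frac{\mu_{i-1}}{q_{i-1}}-1\Big). \tag{A.2}$$

It follows that
$$\hat\theta[B,k]=P_k\theta+b+\nu, \tag{A.3}$$
with $b$ and $\nu$ as follows. The function $b$ is the image under $P_k$ of the function with fine coefficients
$$\sum_{i\in B}\mathbb E[z_{Q,i}\mid\mathcal F_{i-1}]-R_Q^{\rm end}\vartheta_Q .$$
On each of the $k$ coarse cubes $U$, we have $\nu=\phi_U^\top\nu_U$, where
$$\nu_U=\sum_{i\in B}\big(\tilde z_{U,i}-\mathbb E[\tilde z_{U,i}\mid\mathcal F_{i-1}]\big),\qquad 
\tilde z_{U,i}=k\sum_{Q\subset U}\Big(\int_Q\phi_U\phi_Q^\top\Big)z_{Q,i}. \tag{A.4}$$

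**The corrected sum.** For $i\in B_r$, put
$$\Delta_i=(\theta-\hat\theta_r)(T_i),\quad \eta_i=e_i-\Delta_i,\quad u_i'=e_i'-\Delta_i,\quad u_i''=e_i''-\Delta_i.$$
Then $\mathbb E[\eta_i\mid\mathcal G_i]=0$, and
$$H_i[e_i,e_i'+e_i'']-H_i[e_i',e_i'']=H_i[\Delta_i,\Delta_i]+H_i[\eta_i,e_i'+e_i'']-H_i[u_i',u_i''].$$
Expanding $f$ around $\hat\theta_r(T_i)$, we obtain
$$S_r(f)-\sum_{i\in B_r}f(\theta(T_i))=\sum_{i\in B_r}\Big\{\nabla f(\hat\theta_r(T_i))^\top\eta_i+H_i[\eta_i,2\Delta_i+u_i'+u_i'']-H_i[u_i',u_i'']+O(|\Delta_i|^3)\Big\}. \tag{A.5}$$

## Appendix B. Proofs

We use Freedman's inequality [10]. If a martingale starts at zero, has increments bounded by $R$, and has total predictable variance at most $V$, then
$$\mathbb P\big(\max_i|M_i|\ge y\big)\le2\exp\{-y^2/(2V+2Ry/3)\}.$$

Write $Z\prec u$ if, for every $D>0$, there is a $C$ such that $\mathbb P(|Z|>u(\log n)^C)\le n^{-D}$ for all $n\ge C$. The bound is required uniformly over the model and all indices, and $u$ may be random. Polynomially many such bounds hold simultaneously, by the union bound.

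### B.1. Proof of the upper bounds and of the central limit theorem

In the next two lemmas the design is arbitrary, subject to $p_i^j\ge p_0$.

**Lemma B.1.** *Let $B$ have size $\ell\ge n^{1/4}$, and let $k\le C\ell^{\kappa'}$ for a fixed $\kappa'<1$. Then, in (A.3),*
$$\|b\|_\infty\prec\ell^{-\beta-a},\qquad\|\nu\|_\infty\prec\sqrt{k/\ell}.$$
*If the vectors $y_U$ are determined by the data preceding $B$, and $|y|^2=\sum_U|y_U|^2$, then*
$$\sum_Uy_U^\top\nu_U\prec|y|\sqrt{k/\ell}. \tag{B.1}$$

**Proof.** We have $(\log n)^2\le\ell|Q|<2^d(\log n)^2$. In particular, the fine partition refines the coarse one for large $n$.

The update (2.1) is $R_{Q,i}=R_{Q,i-1}(I-G_i)$, where
$$G_i=\mathbf 1\{T_i\in Q\}\frac{\phi_Q(T_i)\phi_Q(T_i)^\top}{\Gamma\Lambda q_{i-1}(T_i)} .$$
In the order of symmetric matrices,
$$0\le G_i\le I,\qquad \mathbb E[G_i\mid\mathcal F_{i-1}]\ge\frac{e^{-\lambda}|Q|}{\Gamma\Lambda}I.$$
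Thus $\|R_{Q,i}\|_{\rm op}\le1$, and $w_i$ and $z_{Q,i}$ are bounded. Since $(I-G_i)^2\le I-G_i$, the Frobenius norm satisfies
$$\mathbb E\|R_Q^{\rm end}\|_F^2\le C(1-c|Q|)^\ell\le Ce^{-c(\log n)^2}.$$
By (A.1), (A.2) and assumption (A2),
$$\sum_{i\in B}\big|\mathbb E[z_{Q,i}\mid\mathcal F_{i-1}]\big|\le C\ell n^{-a}|Q|^{1+\beta}\le C\ell^{-\beta-a}(\log n)^{2+2\beta}.$$
These two bounds and Markov's inequality give the assertion about $b$.

Next, $|\tilde z_{U,i}|\le Ck|Q|\,\mathbf 1\{T_i\in U\}$ and $\mathbb P(T_i\in U\mid\mathcal F_{i-1})\le C/k$. Conditionally on the data preceding $B$, the left side of (B.1) is therefore a martingale with increments at most $Ck|Q||y|$ and predictable variance at most $C(k|Q|)^2|y|^2\ell/k$. Freedman's inequality gives (B.1). Taking $y$ to be each coordinate vector in turn gives the bound on $\|\nu\|_\infty$. ∎

By Lemma B.1 and (A.1), the pilot satisfies
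$$\|\hat\theta_r-\theta\|_\infty\prec\ell_r^{-\beta/(1+2\beta)},\qquad r\ge2. \tag{B.2}$$
Define $\varepsilon_i^j=X_i^j\{\xi_i-\theta^j(T_i)\}/p_i^j$.

**Lemma B.2.** *For $f\in C^3$ and $2\le r\le J-3$,*
$$S_r(f)-\sum_{i\in B_r}\big\{f(\theta(T_i))+\nabla f(\theta(T_i))^\top\varepsilon_i\big\}\prec\ell_r^{1-\alpha}+\ell_r^{1/2-c}.$$

**Proof.** Write $\ell=\ell_r$ and $k=k_r$. Note that $\kappa<1$, because $a<\beta$. All sums over $i$ run over $B_r$. By (A.3),
$$u_i'=(g+b'+\nu')(T_i),\qquad u_i''=(g+b''+\nu'')(T_i),$$
where $g=P_k\theta-\theta$ is deterministic. Lemma B.1 gives
$$\|g\|_\infty+\|b'\|_\infty+\|b''\|_\infty\prec k^{-\beta},\qquad\max_i|u_i'|\prec\ell^{-c}.$$

We first record two consequences of (B.1). Let $(b,\nu)$ be a coordinate of either $(b',\nu')$ or $(b'',\nu'')$. Let the scalars $h_i$ be determined by the data preceding the block that produces $(b,\nu)$, and put
$$y_U=\sum_ih_i\mathbf 1\{T_i\in U\}\phi_U(T_i),$$
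so that $\sum_ih_i\nu(T_i)=\sum_Uy_U^\top\nu_U$. By Freedman's inequality, the number of patients of $B_r$ in any $U$ is $\prec\ell/k$. Hence
$$\sum_ih_i\nu(T_i)\prec\sqrt\ell\,\max_i|h_i|. \tag{B.3}$$
If in addition $h_i$ is bounded and $\mathcal F_i$-measurable, with $\mathbb E[h_i\mid\mathcal G_i]=0$, then Freedman's inequality gives $|y_U|\prec\sqrt{\ell/k}$. In this case
$$\sum_ih_i\nu(T_i)\prec\sqrt k,\qquad\Big|\sum_ih_ib(T_i)\Big|\le\|b\|_\infty\sum_U|y_U|\prec\sqrt{k\ell}\;\ell^{-\beta-a}. \tag{B.4}$$

We now bound the four terms of (A.5).

*Linear term.* The variables $\nabla f(\hat\theta_r(T_i))^\top\eta_i-\nabla f(\theta(T_i))^\top\varepsilon_i$ are martingale differences bounded by $C\|\hat\theta_r-\theta\|_\infty$. Conditioning on the data preceding $B_r$ and using (B.2), their sum is $\prec\ell^{1/2-c}$.

*Mixed term.* In the same way, $\sum_iH_i[\eta_i,2\Delta_i+2g(T_i)]\prec\ell^{1/2-c}$. For the parts containing $b',b'',\nu',\nu''$, apply (B.4) to the coordinates of $H_i\eta_i$. These parts are $\prec\sqrt k+\sqrt{k\ell}\,\ell^{-\beta-a}$.

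*Product term.* With all functions evaluated at $T_i$,
$$H_i[u_i',u_i'']=H_i[u_i',\nu'']+H_i[\nu',g]+H_i[\nu',b'']+H_i[g+b',g+b''].$$
The vectors $H_iu_i'$ are determined before $B_{r+2}$, and the vectors $H_ig(T_i)$ before $B_{r+1}$. By (B.3), the first two sums are $\prec\ell^{1/2-c}$. By the sup-norm bounds, the last two are $\prec\sqrt{k\ell}\,\ell^{-\beta-a}$ and $\prec\ell k^{-2\beta}$, respectively.

*Cubic term.* By (B.2), this is $\prec\ell^{1-3\beta/(1+2\beta)}$. If $\beta>1/4$, then $3\beta/(1+2\beta)>1/2$. If $\beta\le1/4$, then $3\beta/(1+2\beta)\ge2\beta>\alpha$.

Finally, (1.1) gives
$$\ell k^{-2\beta}\asymp\sqrt{k\ell}\,\ell^{-\beta-a}\asymp\ell^{1-\alpha},$$
and $\sqrt k\le\ell^{1/2-c}$. This proves the lemma. ∎

**Proof of Theorem 3.1(a).** The blocks outside $2\le r\le J-3$ contain $O(n^{1/4})$ patients. Summing Lemma B.2 over the remaining $O(\log n)$ blocks gives
$$\frac1n\sum_{r=2}^{J-3}S_r(f)-\bar f_n-\frac1n\sum_{i=1}^n\nabla f(\theta(T_i))^\top\varepsilon_i\prec n^{-\alpha}+n^{-1/2-c}. \tag{B.5}$$
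The martingale average has $L^2$ norm $O(n^{-1/2})$. All the variables are deterministically bounded by a fixed power of $n$, so (B.5) also yields a bound in expectation. This proves the assertion for $\hat\psi_n$ under any design with $p_i^j\ge p_0$.

Now use the design (2.4). For $2\le r\le J-3$, put
$$D_r^*=S_r(\rho)-\sum_{i\in B_r}\rho(\hat\theta_r(T_i))-\sum_{i\in B_r}(X_i-p_i).$$
Lemma B.2, (B.2) and Freedman's inequality give $D_r^*\prec\ell_r^{1-c}$. Hence, outside an event of probability smaller than any power of $1/n$, we have $|D_r^*|\le p_0\ell_{r+3}$ for all these $r$.

Whenever the indicator in (2.4) equals one in block $r$, (2.3) gives $D_r=D_r^*$. It equals one for $r\le4$. By induction, outside the exceptional event it equals one in every block, and $D_r=D_r^*$ throughout. Together with (B.2), this gives
$$\max_{i\notin B_1}|p_i-\rho(\theta(T_i))|\prec n^{-c}. \tag{B.6}$$
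Moreover, (2.3) telescopes:
$$\sum_{r=2}^{J-3}\Big\{S_r(\rho)-\sum_{i\in B_r}X_i\Big\}=D_{J-5}+D_{J-4}+D_{J-3}\prec n^{1/4}.$$
Thus (B.5) holds for $f=\rho$ with $N_n/n$ as its first term. The remaining assertions follow. ∎

**Proof of Theorem 3.2.** The condition $8\beta(\beta+a)>1$ is equivalent to $\alpha>1/2$. The previous proof therefore gives (3.1) with $p_i^j$ in the denominators.

Replacing $p_i^j$ by $\rho^j(\theta(T_i))$ changes the normalized sum by a martingale. Its variance is at most $Cn^{-1}\sum_i\mathbb E|p_i-\rho(\theta(T_i))|^2$, which tends to zero by (B.6). This proves (3.1).

Let $\iota_i$ be the $i$th summand in (3.1). These are bounded martingale differences. By (B.6) and the convergence assumption, $n^{-1}\sum_i\mathbb E[\iota_i\iota_i^\top\mid\mathcal F_{i-1}]\to\Sigma$ in probability. The martingale central limit theorem [11, Corollary 3.1] gives the normal limit.

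Boundedness also gives $n^{-1}\sum_i\iota_i\iota_i^\top\to\Sigma$ in probability. By (B.2) and (B.6), $\max_{i\notin B_1}|\hat\iota_i-\iota_i|\to0$ in probability, which proves the last assertion. ∎

**Proof of Theorem 3.3(a).** Put
$$u=n^{-\min\{\beta+a,\,1/2\}},\qquad k=\langle n^{\alpha_0/(2\beta)}\rangle\le n^\kappa.$$
Then $k^{-2\beta}\asymp u\sqrt{k/n}\asymp n^{-\alpha_0}$ and $u^2\le n^{-\alpha_0}$.

Let $g'$ and $g''$ be the estimators $\hat\theta^1[B,k]-\hat\theta^2[B,k]$ computed from the first and second halves of the trial. Let $g=P_k(\theta^1-\theta^2)$. By (A.3), $g'=g+b'+\nu'$ and $g''=g+b''+\nu''$, so that
$$\int g'g''-\|g\|_2^2=\int\big\{g(b'+b'')+b'b''+\nu'b''+g\nu'+g'\nu''\big\}.$$
For a function $h$ determined before the relevant half, take $y_U=\int_Uh\phi_U$ in (B.1). Bessel's inequality gives $|y|^2\le\|h\|_2^2/k$, and hence $\int h\nu\prec\|h\|_2/\sqrt n$. Using this for the last two terms, and the sup-norm bounds for the others, we get
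$$\int g'g''-\|g\|_2^2\prec u\|g\|_2+u^2+u\sqrt{k/n}.$$
Thus, for some $C'$ and with probability at least $1-1/n$,
$$\Big|\int g'g''-\|g\|_2^2\Big|\le\tfrac12\|g\|_2^2+n^{-\alpha_0}(\log n)^{C'}.$$
Reject when $\int g'g''>n^{-\alpha_0}(\log n)^{C'}$. Under $H_0$ we have $g=0$. Under $H_1(R)$ we have $\|g\|_2^2\ge R-Ck^{-2\beta}$. The result follows. ∎

### B.2. Proof of the lower bounds

Fix a design, a point $x\in(0,1)^K$ and a direction $v\in\mathbb R^K$. All responses are now Bernoulli. Choose $c_1>0$ so small that, whenever $\|g\|_{C^s}\le2c_1$, the function $x+vg$ satisfies (A1) and takes values in a fixed compact subset of $(0,1)^K$. Let $\mathbb P_0$ be the law of the data when $\theta\equiv x$ and $\mu_i=q_i$.

The main step shows that admissible recruitment can imitate an arbitrary history-dependent shift of the mean responses, of size $n^{-\beta-a}$, while the covariates appear to follow the protocol. Such shifts are the semi-random sources of Santha and Vazirani [21]. The device of letting an informed player steer a posterior distribution is familiar from repeated games [3].

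**Lemma B.3.** *Let $0\le a<\beta$. There is a $c_0>0$ with the following property. Let $\|g_0\|_{C^s}\le c_1$, and let $b_i(t)$ be any measurable functions of $t$ and of the first $i-1$ patients, with $|b_i|\le c_0n^{-\beta-a}$. Let $\mathbb Q$ be the law under which $T_i$ has conditional density $q_{i-1}$, assignments follow the design, and $\xi_i$ has conditional mean*
$$x^{A_i}+v^{A_i}\{g_0(T_i)+b_i(T_i)\}.$$
*Then $\mathbb Q$ is within total variation distance $o(1)$ of a finite mixture of members of $\mathcal P_n$ having $\theta=x+v(g_0+g_\sigma)$, where $\|g_\sigma\|_\infty\le n^{-\beta}$. The $o(1)$ term is uniform in $g_0$, $(b_i)$ and the design.*

**Proof.** *Step 1: the prior.* Take a smooth $\chi\ge0$ that vanishes outside $(-1,1)^d$ and whose integer translates sum to one. Let $m=\lceil(C_0n)^{1/d}\rceil$, where $C_0\ge1$ is chosen in Step 4. For $l\in\{0,\dots,m\}^d$, put $\chi_l(t)=\chi(mt-l)$, and let $I(t)=\{l:\chi_l(t)>0\}$. On $\tau$ we have $\sum_l\chi_l=1$ and $|I(t)|\le2^d$. Each set $\{t:l\in I(t)\}$ has volume at most $2^d/(C_0n)$.

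Draw independent uniform signs $\sigma_l$, and set
$$g_\sigma=\delta_0\sum_l\sigma_l\chi_l,\qquad\delta_0=c_2m^{-s}\asymp n^{-\beta}.$$
For a small $c_2$ independent of $C_0$, we have $\|g_\sigma\|_{C^s}\le c_1$ and $\|g_\sigma\|_\infty\le n^{-\beta}$. Put $\lambda_n=2^{-d-3}\min(\lambda,1)\,n^{-a}$.

*Step 2: a screening rule.* To enroll patient $i$, the recruiter draws candidates from $q_{i-1}$ until one is accepted. The *record* consists of all candidates, acceptance decisions, assignments and responses so far. Let $\Pi$ be the posterior law of $\sigma$ given the record. We maintain a representation
$$\Pi(\sigma)\propto\exp\Big\{\sum_lh_l\sigma_l+F(\sigma)\Big\},\qquad|h_l|\le\lambda_n,$$
starting from $h=0$ and $F=0$. Let $\operatorname{osc}_lF$ be the largest change in $F$ caused by flipping $\sigma_l$. We say that *failure* occurs when $\max_l\operatorname{osc}_lF$ first exceeds $\lambda_n$. After failure, every candidate is accepted with probability $\delta_0$.

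Before failure, consider a candidate with covariate $t$. For $|y|\le\lambda_n$, let $\Pi^y$ be the law obtained by replacing $h_l$ with $y$ for all $l\in I(t)$. Under $\Pi^y$, for such an $l$, the conditional mean of $\sigma_l$ given the other signs lies between $\tanh(y-\lambda_n/2)$ and $\tanh(y+\lambda_n/2)$.

The continuous function $y\mapsto\mathbb E_{\Pi^y}g_\sigma(t)$ therefore takes every value of modulus at most $\delta_0\tanh(\lambda_n/2)$. Choose $c_0$ so that this number is at least $c_0n^{-\beta-a}$. Let $y$ be the smallest solution of
$$\mathbb E_{\Pi^y}\,g_\sigma(t)=b_i(t). \tag{B.7}$$
It depends on the record and on $t$, but not on the true $\sigma$. The recruiter accepts the candidate with probability
$$\delta_0\,\Pi^y(\sigma)/\Pi(\sigma). \tag{B.8}$$
The ratio in (B.8) is a normalized version of $\exp\{\sum_{l\in I(t)}(y-h_l)\sigma_l\}$. It thus depends on $\sigma$ only through the signs in $I(t)$, and
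$$|\log(\Pi^y/\Pi)|\le2^{d+2}\lambda_n=\tfrac12\min(\lambda,1)\,n^{-a}. \tag{B.9}$$
In particular, (B.8) is a probability for large $n$.

Bayes' formula gives the following updates.

- After a rejection, $h$ is unchanged and $\log(1-\delta_0\Pi^y/\Pi)$ is added to $F$. By (B.9), this increases $\operatorname{osc}_lF$ by at most $C_1\delta_0\lambda_n\mathbf 1\{l\in I(t)\}$, where $C_1$ depends only on $d$.
- After an acceptance, the posterior is $\Pi^y$, so only $h$ changes. The assignment carries no further information on $\sigma$. The log-likelihood of the response is then added to $F$, which increases $\operatorname{osc}_lF$ by at most $C\delta_0\mathbf 1\{l\in I(t)\}$.

*Step 3: admissibility.* Fix $\sigma$. By (B.9), for any given record, the acceptance probabilities at two covariate values differ by a factor of at most $\exp\{\min(\lambda,1)n^{-a}\}$. Given the record and the acceptance of the next candidate, the density of that candidate is therefore within this factor of $q_{i-1}$.

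The density of $T_i$ given $\mathcal F_{i-1}$ is an average of such densities, so it satisfies (A2). Given $T_i$ and $A_i$, the response does not depend on the rest of the record. For each $\sigma$, the enrolled data thus follow a member of $\mathcal P_n$.

*Step 4: failure is unlikely.* Each candidate is accepted with conditional probability at least $\delta_0/2$. With probability $1-o(1)$, at most $\lceil4n/\delta_0\rceil$ candidates are therefore screened.

Among these, the number with $l\in I(t)$ is stochastically dominated by a binomial variable with mean at most $5\Gamma2^d/(C_0\delta_0)$. Choose $C_0$ so large that this mean is at most $1/(4C_1\delta_0)$, and that $C_0\ge e\Gamma2^d$. By Chernoff's bound, the number exceeds $1/(2C_1\delta_0)$ with probability at most $e^{-c/\delta_0}$.

Each enrolled patient has $l\in I(T_i)$ with conditional probability at most $1/n$. The probability that at least $\log n$ enrolled patients do so is at most $1/\lceil\log n\rceil!$.

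There are $O(n)$ indices $l$. With probability $1-o(1)$, the accumulated increments of every $\operatorname{osc}_lF$ are thus at most
$$\lambda_n/2+C\delta_0\log n .$$
This is less than $\lambda_n$ for large $n$, because $a<\beta$. Hence failure has probability $o(1)$.

*Step 5: the marginal law.* Integrate out $\sigma$. Before failure, the posterior average of (B.8) equals $\delta_0$, whatever the record and the candidate. By (B.7), an accepted patient who receives treatment $j$ has success probability $x^j+v^j\{g_0(t)+b_i(t)\}$.

If these transition probabilities were used for the whole trial, the enrolled data would have law $\mathbb Q$. The two processes can be coupled to agree until failure, and Step 4 completes the proof. ∎

We now use the shift to hide a larger perturbation. Part (ii) of the next lemma is the classical construction of Ingster [14], which we verify for adaptive designs.

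**Lemma B.4.** *Let $\delta$ be given by either of the following:*

- *(i) $\delta^2=c_3n^{-\alpha}(\log n)^{-1/2}$, where $0\le a<\beta$ and $c_3$ is small enough;*
- *(ii) $\delta^2=n^{-4\beta/(1+4\beta)}(\log n)^{-1/2}$.*

*Then $\mathbb P_0$ is within total variation distance $o(1)$ of a finite mixture of members of $\mathcal P_n$, each having*
$$\theta=x+vg,\qquad\|g\|_\infty\le2\delta,\qquad\int g^2\ge c\delta^2 .$$
*In case (ii), all these members have $\mu_i=q_i$.*

**Proof.** Take $k=\langle n^\kappa\rangle$ in case (i) and $k=\langle n^{2/(1+4\beta)}\rangle$ in case (ii). Let $0\le\zeta\le1$ be a nonzero smooth function supported in the interior of $\tau$. Let $\zeta_U$ be its rescaling to each of the $k$ dyadic cubes $U$. For independent uniform signs $\omega_U$, set
$$g_\omega=\delta\sum_U\omega_U\zeta_U .$$
Then $\|g_\omega\|_{C^s}\le C\delta k^\beta\to0$ and $\|g_\omega\|_2=\delta\|\zeta\|_2$.

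*Case (i).* Define statistics $M_{U,i}$, starting from zero. Only the cube containing $T_i$ is updated at step $i$. If $T_i\in U$ and $A_i=j$, put
$$M_{U,i}=M_{U,i-1}+\gamma_i(1-M_{U,i-1}^2),\qquad\gamma_i=\delta\zeta_U(T_i)\frac{v^j(\xi_i-x^j)}{x^j(1-x^j)} .$$
Since $\omega_U^2=1$,
$$(1+\omega_UM_{U,i-1})\{1+\gamma_i(\omega_U-M_{U,i-1})\}=1+\omega_UM_{U,i}. \tag{B.10}$$
As $|\gamma_i|\le C\delta\to0$, this identity shows inductively that $|M_{U,i}|<1$.

For $t\in U$, let $b_i^*(t)=-\delta\zeta_U(t)M_{U,i-1}$. Define $\mathbb Q_\omega^*$ as $\mathbb Q$ was defined in Lemma B.3, with $g_0=g_\omega$ and the shift $b_i^*$. Its likelihood ratio to $\mathbb P_0$ at step $i$ is the factor in braces in (B.10). Hence
$$\frac{d\mathbb Q_\omega^*}{d\mathbb P_0}=\prod_U(1+\omega_UM_{U,n}),$$
and the average of $\mathbb Q_\omega^*$ over $\omega$ is exactly $\mathbb P_0$.

Under $\mathbb P_0$, each $M_U$ is a martingale with increments at most $C\delta$ and total predictable variance at most $C\delta^2n/k$. Since $n/k\ge n^{1-\kappa}$, Freedman's inequality shows that, for a suitable $C_2$, the event
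$$E=\Big\{\max_{U,i}|M_{U,i}|\le C_2\delta\sqrt{(n/k)\log n}\Big\}$$
has $\mathbb P_0(E)\to1$. On $E$, by (1.1),
$$|b_i^*|\le C_2\delta^2\sqrt{(n/k)\log n}\le Cc_3\,n^{-\alpha+(1-\kappa)/2}=Cc_3\,n^{-\beta-a}.$$

Choose $c_3$ with $Cc_3\le c_0$. Let $\mathbb Q_\omega$ be the law obtained when $b_i^*$ is truncated at $\pm c_0n^{-\beta-a}$. It has the same density as $\mathbb Q_\omega^*$ on $E$. The average of the $\mathbb Q_\omega$ is therefore within total variation distance $\mathbb P_0(E^c)$ of $\mathbb P_0$.

Apply Lemma B.3 to each $\mathbb Q_\omega$. The resulting functions $g=g_\omega+g_\sigma$ satisfy the stated bounds, because $\alpha<2\beta$ implies $n^{-\beta}=o(\delta)$.

*Case (ii).* Let $\bar{\mathbb P}$ be the mixture of the laws with $g=g_\omega$ and $\mu_i=q_i$. The posterior of $\omega$ is a product measure. Now let $M_{U,i}$ denote the posterior mean of $\omega_U$. Under $\bar{\mathbb P}$ it is a martingale that moves, by at most $C\delta$, only when $T_i\in U$. Hence $\bar{\mathbb E}M_{U,i}^2\le C\delta^2n/k$.

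For $T_i\in U$ and $A_i=j$, the conditional success probability under $\bar{\mathbb P}$ is $x^j+v^j\delta\zeta_U(T_i)M_{U,i-1}$. The chain rule for the Kullback–Leibler divergence gives
$$\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P_0)\le C\delta^2\sum_{i=1}^n\frac\Gamma k\sum_U\bar{\mathbb E}M_{U,i-1}^2\le\frac{Cn^2\delta^4}k\le\frac C{\log n}.$$
Pinsker's inequality completes the proof. ∎

**Proof of Theorem 3.1(b).** Since $\psi$ is not constant, there are two constant mean vectors, in a fixed compact subset of $(0,1)^K$ and at distance $c'n^{-1/2}$, whose values of $\psi$ differ by at least $cn^{-1/2}$. With $\mu_i=q_i$, the divergence between the two laws is at most $Cc'^2$ under any design. For small $c'$, their total variation distance is at most $1/2$. This gives the bound of order $n^{-1/2}$.

It remains to treat $\alpha<1/2$. Since $\psi$ is not affine, we can choose an interior point $x$, and a vector $v$ with no zero coordinate, such that $v^\top\nabla^2\psi(x)v\ne0$. Take the mixture of Lemma B.4(i), for which $n^{-1/2}=o(\delta^2)$. For each of its members,
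$$\bar\psi_n-\psi(x)=\frac{\nabla\psi(x)^\top v}n\sum_ig(T_i)+\frac{v^\top\nabla^2\psi(x)v}{2n}\sum_ig(T_i)^2+O(\delta^3). \tag{B.11}$$
The variables $g(T_i)^2$ are at most $4\delta^2$. By (A2), their conditional means are at least $c\delta^2$. Chebyshev's inequality for martingales gives $n^{-1}\sum_ig(T_i)^2\ge c\delta^2/2$ with probability tending to one.

For the linear term, consider the statistic
$$Z_n=\frac1n\sum_i\frac{\xi_i-x^{A_i}}{v^{A_i}}.$$
Under each member, $Z_n-n^{-1}\sum_ig(T_i)$ is an average of bounded martingale differences, and so is $O_P(n^{-1/2})$ uniformly. Under $\mathbb P_0$, and therefore also under the mixture, $Z_n=O_P(n^{-1/2})$. The linear term in (B.11) is thus $o_P(\delta^2)$ under the joint law of the member and the data.

Consequently, for some $c_4>0$, we have $|\bar\psi_n-\psi(x)|\ge2c_4\delta^2$ with probability tending to one under that joint law. Under $\mathbb P_0$, we have $\bar\psi_n=\psi(x)$. By Lemma B.4, the event $\{|\tilde\psi_n-\psi(x)|<c_4\delta^2\}$ has the same probability under both laws, up to $o(1)$. The two probabilities of an error of at least $c_4\delta^2$ therefore sum to at least $1-o(1)$. This proves the bound for $\psi$.

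For the allocation, apply this bound to a non-affine coordinate $\rho^j$ and the estimator $N_n^j/n$. ∎

**Proof of Corollary 3.1.** Suppose that $\beta>\beta^*(a)$, and put $a'=\min(a,1/4)$. Then $a'<\beta$ and $8\beta(\beta+a')>1$. The class for $a$ is contained in the class for $a'$, so Theorem 3.1(a), applied with $a'$, gives the rate $n^{-1/2}$. Taking $a'=1/4$ also covers the submodel $\mu_i=q_i$ when $\beta>1/4$.

If $\beta<1/4$, the mixture in Lemma B.4(ii) has $\mu_i=q_i$ and $\delta^2\ge n^{-1/2+c}$. The argument following (B.11) applies to it unchanged.

If $1/4\le\beta<\beta^*(a)$, then $a<1/4\le\beta$ and $\alpha<1/2$, so Theorem 3.1(b) applies. ∎

**Proof of Theorem 3.3(b).** Take $x=(1/2,\dots,1/2)$ and $v=(1,0,\dots,0)$, so that $\mathbb P_0$ belongs to $H_0$. Use case (i) of Lemma B.4 if $\alpha_0=\alpha$, and case (ii) otherwise. Every member of the mixture belongs to $H_1(c\delta^2)$, and the mixture is within $o(1)$ of $\mathbb P_0$ in total variation. Hence every test has risk at least $1-o(1)$. ∎

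## References

[1] Aletti, G., Ghiglietti, A. and Rosenberger, W. F. (2018). Nonparametric covariate-adjusted response-adaptive design based on a functional urn model. *Ann. Statist.* **46**. arXiv:1611.09421.

[2] Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[3] Aumann, R. J. and Maschler, M. (1995). *Repeated Games with Incomplete Information*. MIT Press.

[4] Baldi Antognini, A., Frieri, R. and Zagoraiou, M. (2026). A general theory of nonparametric response-adaptive randomization. arXiv:2611.20965.

[5] Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

[6] Blackwell, D. and Hodges, J. L. (1957). Design for the control of selection bias. *Ann. Math. Statist.* **28**, 449–460.

[7] Cai, T. T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *J. Multivariate Anal.* **100**, 126–136.

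[8] Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *Proc. ICML*. arXiv:1712.06695.

[9] Fang, H. and Ma, W. (2026). CBARA: covariate-balanced-and-adjusted response-adaptive randomization. arXiv:2604.25565.

[10] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100–118.

[11] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

[12] Hu, F., Rosenberger, W. F. and Zhang, L.-X. (2006). Asymptotically best response-adaptive randomization procedures. *J. Statist. Plann. Inference* **136**, 1911–1922.

[13] Hu, F., Zhang, L.-X. and He, X. (2009). Efficient randomized-adaptive designs. *Ann. Statist.* **37**, 2543–2560.

[14] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

[15] Ivanova, A. (2003). A play-the-winner-type urn design with reduced variability. *Metrika* **58**, 1–13.

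[16] Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

[17] Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[18] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

[19] Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16**, 285–319.

[20] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3**, 1305–1321.

[21] Santha, M. and Vazirani, U. V. (1986). Generating quasi-random sequences from semi-random sources. *J. Comput. System Sci.* **33**, 75–87.

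[22] Tu, F. and Hu, F. (2026). On the theory of covariate-adjusted response-adaptive designs in precision medicine. arXiv:2612.21358.

[23] Zhang, L.-X. and Hu, F. (2008). A new family of covariate-adjusted response adaptive designs and their asymptotic properties. arXiv:0812.3691.

[24] Zhang, L.-X., Hu, F., Cheung, S. H. and Chan, W. S. (2007). Asymptotic properties of covariate-adjusted response-adaptive designs. *Ann. Statist.* **35**, 1166–1182.
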